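\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Dom}{\mathsf{Dom}}
\newcommand{\val}{\mathit{val}}
\newcommand{\name}{\mathit{name}}
\newcommand{\cen}{\mathit{cen}}
\newcommand{\rif}{\mathrel{\mbox{:--}}}

\begin{document}
\begin{frontmatter}

\title{Semi-interval Comparisons and the Limits of Acyclic Rewriting Using Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If an acyclic conjunctive query has an equivalent rewriting using conjunctive views, then it has an acyclic one. Afrati and Damigos asked what happens when the query has semi-interval comparisons. We determine, over the rationals, exactly how many comparisons of each kind can be allowed if the statement is to hold for all views with comparisons. Let $s$ be the number of open comparisons plus the smaller of the numbers of closed left and closed right comparisons. The statement holds for all queries if and only if $s=0$, and for all Boolean queries if and only if $s\le1$.

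For $s\ge2$ we construct acyclic Boolean queries that have equivalent rewritings, all of doubly exponential treewidth. If finite unions are allowed as rewritings, linear treewidth can still be necessary. With one open comparison, or with two closed left comparisons and one closed right comparison, the smallest acyclic rewriting of a Boolean query by a single conjunctive query with comparisons can have triply exponential size. The linear bound is optimal, and the other two are optimal up to a polynomial in the top exponent.
\end{abstract}

\end{frontmatter}

\section{Introduction}

An equivalent rewriting answers a query from materialized views alone. If the query is acyclic, it can be evaluated efficiently \cite{Yan81}, and one would like the rewriting to be acyclic too. For conjunctive queries (CQs) and CQ views, Geck, Keppeler, Schwentick and Spinrath \cite{GKSS23} proved that this can always be arranged.

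Afrati and Damigos \cite{AD25} study conjunctive queries with arithmetic comparisons (CQACs) in which the comparisons (ACs) are semi-interval (SI). A left SI (LSI) has the form $X\le c$ or $X<c$, where $c$ is a constant, and a right SI (RSI) has the form $X\ge c$ or $X>c$. Strict SIs are called open and the others closed. For queries with closed LSIs and one closed RSI, they put containment in NP and construct maximally contained rewritings in Datalog with ACs. In their conclusions they ask about extending the theorem of \cite{GKSS23} to queries with SIs only, or with LSIs only. This paper answers that question.

The theorem already fails with a single LSI. Consider
\begin{align*}
Q(W)&\rif a(W,U),e(U,X),e(U,Y),\val(X,0),\val(Y,Z),Z<0\\
V_1(W,U)&\rif a(W,U)\\
V_2(U,X)&\rif e(U,X),e(U,Y),\val(X,Z'),\val(Y,Z),Z'\le0,Z<0\\
V_3(W,X)&\rif a(W,U),e(U,X),e(U,Y),\val(Y,0).
\end{align*}
The triangle $R(W)\rif V_1(W,U),V_2(U,X),V_3(W,X)$ is an equivalent rewriting. If $Z'=0$, the query is matched in $V_1$ and $V_2$. If $Z'<0$, it is matched in $V_3$ together with $\val(X,Z')$. We will see that no rewriting avoids the triangle.

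The comparison in this example creates a case distinction on a value that the views hide. The following parameter counts how many such distinctions one match of the query can depend on.

\begin{definition}
The \emph{profile} of a query with SIs lists its numbers of open LSIs, open RSIs, closed LSIs and closed RSIs. The \emph{switch number} of the profile, and of the query, is
\[
s=\#\{\text{open SIs}\}+\min\bigl(\#\{\text{closed LSIs}\},\#\{\text{closed RSIs}\}\bigr).
\]
\end{definition}

Joins and constants in relational subgoals are allowed and are not counted as ACs. Values are rational numbers. A rewriting may not disguise a join as a pair of ACs such as $X\le Y,Y\le X$; see Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Fix a profile with switch number $s$, and consider the statement: if an acyclic query with this profile has an equivalent rewriting using a set of CQAC views, then it has an acyclic one.
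\begin{enumerate}
\item The statement holds for all queries if and only if $s=0$.
\item It holds for all Boolean queries if and only if $s\le1$.
\end{enumerate}
This is so both when rewritings are CQACs and when they are finite unions of CQACs.
\end{theorem}

Table~\ref{tab:results} gives the quantitative results. In it, $N$ is the total size of the query and the views.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|c|l|l|l|l|}\hline
$s$&\textbf{Head}&\textbf{Rewriting}&\textbf{Worst case}&\textbf{Reference}\\\hline\hline
$0$&any&CQAC&acyclic, no more joins than $Q$&Thm.~\ref{thm:zero}\\\hline
$\ge1$&one variable&CQAC or union&cyclic&Thm.~\ref{thm:head}\\\hline
$1$&Boolean&CQAC&acyclic, size at most $2^{2^{2^{O(N\log N)}}}$&Thm.~\ref{thm:one}\\\hline
$1^*$&Boolean&acyclic CQAC&size at least $2^{2^{2^{\Omega(N^{1/3})}}}$&Thm.~\ref{thm:triple}\\\hline
$\ge2$&Boolean&union&treewidth linear in the size of $Q$&Thm.~\ref{thm:linear}, Prop.~\ref{prop:size}\\\hline
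$\ge2$&Boolean&CQAC&treewidth $2^{2^{N^{\Theta(1)}}}$&Thm.~\ref{thm:double}, Prop.~\ref{prop:size}\\\hline
\end{tabular}
\caption{Equivalent rewritings of an acyclic query $Q$ with SIs, when one exists. The starred row excludes the profile with exactly one closed LSI and one closed RSI.}
\label{tab:results}
\end{table}

Our contributions are the following.
\begin{itemize}
\item Two open LSIs, or two closed LSIs and two closed RSIs, can force rewritings of doubly exponential treewidth. They can force linear treewidth on unions even when the views are acyclic too (Sections~\ref{sec:encode}--\ref{sec:exp}).
\item For Boolean queries with closed LSIs and one further SI, acyclicity is preserved, with no condition on constants (Section~\ref{sec:positive}). This covers the Boolean queries with closed LSIs and one RSI of \cite{AD25}.
\item Within that class, one head variable can destroy acyclicity (Section~\ref{sec:head}), and for Boolean queries the acyclic rewriting can be triply exponentially large (Section~\ref{sec:exp}).
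\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Sections~\ref{sec:prelim} and~\ref{sec:acs} collect definitions and facts about ACs. The lower bounds follow, and the positive results come last.

\section{Related work}\label{sec:related}

\textit{Equivalent rewritings:} A CQ that has an equivalent rewriting using CQ views has one with no more subgoals than the query \cite{LMSS95}. Preservation of acyclicity and of several stronger properties is proved in \cite{GKSS23}. For CQACs, Afrati, Li and Mitra \cite{ALM06} showed that the existence of an equivalent rewriting is decidable, through a doubly exponential bound on its size. We know of no earlier lower bound on the width of equivalent CQAC rewritings or on the size of acyclic ones.

\medskip
\textit{Containment with comparisons:} The test by canonical databases and the homomorphism property go back to Klug \cite{Klug88}. Sternbach and Cohen \cite{SC26} study how to reduce the family of test databases. Our Theorem~\ref{thm:zero} combines the homomorphism property for closed LSIs (see \cite{AD25}) with the idea, from \cite{GKSS23}, of splitting a rewriting along a join tree of the query. Theorem~\ref{thm:one} is suggested by the tree-like containment proofs behind the Datalog transformations of \cite{ALM06,AD25}. The relation $\mathit{bit}$ of Section~\ref{sec:exp} is a variant of the hardness gadgets of \cite{Mey97,AD25}.

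\medskip
\textit{Lower bound techniques:} We use the resolution width bound of Ben-Sasson and Wigderson \cite{BW01}. Products of structures are a standard source of large queries \cite{CD15}. In particular, tree-shaped CQs that fit a set of examples can need doubly exponential size \cite{CDFL23}, and Theorem~\ref{thm:triple} follows the same pattern of a product followed by an unfolding. Counting with a product of small automata is also standard. Unfoldings of view instances are used in \cite{BKOR23} to exclude rewritings of recursive queries. The additional difficulty here is that a single acyclic query must both detect a violated clause and generate, through the views, the formula that is being checked.

\section{Preliminaries}\label{sec:prelim}

Databases are finite and take values in $\mathbb{Q}$, and queries have set semantics. A CQAC has a head, relational subgoals, and ACs formed with $<,\le,=,\ne,\ge,>$. We assume that its ACs are satisfiable and that every variable occurs in a relational subgoal. A \emph{term} is a variable or a constant. A \emph{valuation} of a CQAC in a database $D$ assigns values to the variables so that the relational subgoals become facts of $D$ and the ACs hold. An \emph{SI query} is a CQAC whose ACs are all SIs. Size means number of symbols.

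\subsection{Rewritings}

Views are CQACs whose heads consist of distinct variables. This loses nothing, since a constant or repeated column can be dropped. Let $R$ be a CQAC over a set $\V$ of views. Its \emph{expansion} $R^{exp}$ is obtained by replacing each view subgoal by the body of the view, with fresh \emph{hidden} variables for the variables outside the view's head. We consider only those $R$ whose expansion is satisfiable. We call $R$ a \emph{contained rewriting} of $Q$ if $R^{exp}\sqsubseteq Q$, and an \emph{equivalent rewriting} if $R^{exp}\equiv Q$. A \emph{union rewriting} is a finite set of CQACs over $\V$ such that the union of their expansions is equivalent to $Q$.

We call $R$ \emph{reduced} if the ACs of $R^{exp}$ do not force a variable of $R$ to equal a constant or another variable of $R$. Every $R$ can be reduced by substitution. \emph{All rewritings in this paper are reduced.} Some such convention is needed, because otherwise every join could be moved into the ACs.

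The following bounds are the ones against which we measure our examples. The first is essentially that of \cite{ALM06}. A proof of both is in \ref{app:size}.

\begin{proposition}\label{prop:size}
Let a CQAC $Q$ and CQAC views $\V$ have total size $N$. If $Q$ has an equivalent rewriting, it has one of size $2^{2^{O(N\log N)}}$. If $Q$ has a union rewriting, it has one in which no member has more variables than $Q$.
\end{proposition}

\subsection{Acyclicity and treewidth}

A \emph{join tree} is a tree whose nodes are subgoals and in which, for each variable, the nodes containing it are connected. A CQAC is \emph{acyclic} if its relational subgoals have a join tree. Its \emph{graph} joins two variables when they occur in a common relational subgoal, and its \emph{treewidth} is the treewidth of this graph. A union is acyclic if all its members are.

A query is acyclic if and only if its graph is chordal and every clique lies within one subgoal \cite{BFMY83}. In particular, an acyclic query with subgoals of arity at most three has treewidth at most two.

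Our lower bounds use these definitions, so they allow the rewriting arbitrary ACs at no cost. Our upper bounds give \emph{fully acyclic} rewritings, in which the relational subgoals and the ACs together have a join tree. Such a query is acyclic. Indeed, deleting an AC either leaves the edges of the graph of all subgoals unchanged, or removes an edge that is in no triangle and hence in no cycle.

\section{Reasoning with Arithmetic Comparisons}\label{sec:acs}

\subsection{Generic solutions}

Let $\gamma$ be a finite set of ACs, and let $K$ be a finite set of constants that includes those of $\gamma$. The \emph{order graph} of $\gamma$ has the variables and $K$ as vertices. It has an arc $x\to y$ for $x\le y$, a \emph{strict} arc for $x<y$, and arcs in both directions for $x=y$. It also has a strict arc $c\to c'$ for all $c<c'$ in $K$. By a \emph{component} we mean a strongly connected component.

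\begin{lemma}\label{lem:generic}
The set $\gamma$ is satisfiable if and only if no strict arc and no AC $x\ne y$ has both its terms in one component. In that case $\gamma$ has a \emph{generic} solution $\eta$, which means:
\begin{enumerate}
\item $\eta(x)=\eta(y)$ only if $x$ and $y$ are in the same component;
\item for $c\in K$, $\eta(x)\le c$ only if there is a path from $x$ to $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The condition is clearly necessary, so suppose that it holds. Add a new arc $c\to x$ whenever $c\in K$ and there is no path from $x$ to $c$. If $c\to x$ is new and an old path leads from $x$ to a constant $c'$, then $c<c'$. Hence no cycle uses a new arc, and the components are unchanged. Sort them topologically and give them increasing values, with every constant receiving itself. This is possible because $\mathbb{Q}$ is dense and has no endpoints.
\end{proof}

\subsection{Switches}

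A \emph{switch} records a truth value for an element $X$ in a binary relation $\val$. It consists of three tests and two values, as in the table below or in its mirror image under $z\mapsto-z$. The variable $Z$ is fresh in each use of a test.

\begin{center}\small
\begin{tabular}{|l|l|l|}\hline
&\textbf{Closed switch}&\textbf{Open switch}\\\hline
$\T(X)$&$\val(X,Z),Z\le0$&$\val(X,0)$\\
$\F(X)$&$\val(X,Z),Z\ge0$&$\val(X,Z),Z<0$\\
$\Dom(X)$&$\val(X,Z)$&$\val(X,Z),Z\le0$\\\hline
true value&$-1$&$0$\\
false value&$1$&$-1$\\\hline
\end{tabular}
\end{center}

In every database, an element passes $\Dom$ if and only if it passes $\T$ or $\F$.

We will often turn an expansion into a database by choosing values for its variables. To \emph{set $X$ to true} is to give the true value to every variable $Z$ in a subgoal $\val(X,Z)$. This satisfies any tests $\T(X)$ and $\Dom(X)$ in the expansion. If no other variable in the first position of $\val$ receives the value of $X$, it also makes $X$ fail $\F$. Setting $X$ to false is symmetric.

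The ACs of $\T$ and $\F$ together are either one open SI, or one closed LSI and one closed RSI. So a profile has $s\ge m$ exactly when it has room for $m$ switches. To reach a given profile exactly, we add to the query a \emph{padding} $\mathit{pad}(Y),Y\,\theta\,0$, with $Y$ fresh, for each missing AC.

\section{One Switch and One Head Variable}\label{sec:head}

\begin{theorem}\label{thm:head}
For every profile with $s\ge1$ there are an acyclic SI query with this profile and one head variable, and acyclic SI views, such that an equivalent rewriting exists but no union rewriting is acyclic.
\end{theorem}

\begin{proof}
Take a switch that fits the profile, and let
\begin{align*}
Q(W)&\rif a(W,U),e(U,X),e(U,Y),\T(X),\F(Y)\\
V_1(W,U)&\rif a(W,U)\\
V_2(U,X)&\rif e(U,X),e(U,Y),\Dom(X),\F(Y)\\
V_3(W,X)&\rif a(W,U),e(U,X),e(U,Y),\T(Y).
\end{align*}
Any padding is added to $Q$ and is also made the body of a Boolean view. It plays no further role.

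Let $R_0(W)\rif V_1(W,U),V_2(U,X),V_3(W,X)$. Mapping the variable $Y$ of $V_3$ to $X$ shows that $Q\sqsubseteq R_0^{exp}$. Conversely, under any valuation of $R_0^{exp}$, the value of $X$ passes $\T$ or $\F$. In the first case $V_1$ and $V_2$ supply the rest of a match of $Q$, and in the second case $V_3$ does. So $R_0$ is an equivalent rewriting.

Now take any union rewriting. Turn $Q$ into a database $D$ in which $W,U,X,Y$ have distinct values that do not occur in the rewriting. Some member $R$ returns the value of $W$ on $\V(D)$. Its relational subgoals therefore have no constants, and its head is a variable $W'$. Suppose that $R$ has subgoals
\begin{equation}\label{eq:triangle}
V_1(W',U'),\quad V_2(U',X'),\quad V_3(W',X').
\end{equation}
These three variables have different values in $\V(D)$, so they form a triangle. No view is ternary, and hence $R$ is cyclic.

Suppose instead that (\ref{eq:triangle}) does not occur. We turn $R^{exp}$ into a database. Give distinct values to all variables other than the second arguments of $\val$, so that the ACs of $R$ hold. Lemma~\ref{lem:generic} allows this because $R$ is reduced. Set a variable $X'$ of $R$ to true if $V_3(W',X')$ is a subgoal, and to false otherwise. Set the hidden variables $Y$ as their tests require.

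A match of $Q$ with answer $W'$ has two possibilities for $U$. It may use the hidden variable of a subgoal $V_3(W',X')$, but both $e$-successors of that variable fail $\F$. Or it may use some $U'$ with $V_1(W',U')$ in $R$, but then all $e$-successors of $U'$ fail $\T$, since (\ref{eq:triangle}) does not occur. This contradicts $R^{exp}\sqsubseteq Q$.
\end{proof}

\section{Encoding Propositional Formulas in Views}\label{sec:encode}

All remaining lower bounds use one construction, in which a query over the views is a contained rewriting when it describes an unsatisfiable formula.

Fix $(m,k)\in\{(2,1),(1,2)\}$ and $m$ switches. Each propositional variable has a \emph{sort} in $\{1,\dots,m\}$. An \emph{$(m,k)$-clause} has the form
\begin{equation}\label{eq:clause}
\bigvee_{j=1}^m\bigl(x^j_1\wedge\dots\wedge x^j_k\Rightarrow x^j_0\bigr).
\end{equation}
Each $x^j_i$ is a variable of sort $j$, except that a premise may be $\top$ and a conclusion may be $\bot$. The input of the construction is:
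\begin{itemize}
\item a finite set $\A$ of constants, called \emph{names}, and an arbitrary $g\in\A$;
\item a \emph{context} $H$, which is the body of an SI query with at most one variable in each subgoal, and which includes the padding;
\item finitely many \emph{specifications}. Each consists of a formula $\exists\bar y\,\Phi(x_1,\dots,x_r,\bar y)$, where $\Phi$ is a conjunction of $(m,k)$-clauses, and a \emph{selector}. The selector is an $r$-ary SI query over the relations of $H$, or simply a fixed tuple of names.
\end{itemize}

\textbf{Construction of the query.} Each switch has its own copies of the relations $\cen,e_0,\dots,e_k,\name,\val$, none of which occurs in $H$. We omit the index of the switch where it is clear. Put
\begin{align*}
\mathit{Star}(U;Y_0,\dots,Y_k)&=e_0(U,Y_0),\dots,e_k(U,Y_k)\\
\mathit{Base}(O)&=\cen(O,O),\bigwedge_{a\in\A}\bigl[\mathit{Star}(O;X_a,\dots,X_a),\name(X_a,a),\mathsf{L}(X_a)\bigr]\\
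\mathit{Frame}(O;Y_0,\dots,Y_k)&=\mathit{Base}(O),\cen(O,U),\mathit{Star}(U;Y_0,\dots,Y_k)\\
G(O)&=\mathit{Frame}(O;Y_0,\dots,Y_k),\F(Y_0),\T(Y_1),\dots,\T(Y_k).
\end{align*}
For a closed switch, $\mathsf{L}$ is $\Dom$ and $U$ is $O$ itself. For an open switch, $\mathsf{L}$ is $\T$ and $U$ is a fresh variable. We call $O$ the \emph{root}. The query is
\[
Q()\rif H,G_1(O),\dots,G_m(O),
\]
where the $G_j$ share only $O$ with one another and no variable with $H$. The graph of $Q$ is a forest, so $Q$ is acyclic. An open switch contributes one open SI. A closed switch contributes $k$ closed SIs in one direction and one in the other.

\medskip
\textbf{Construction of the views.} There is a view $V_H()\rif H$, which is omitted everywhere if $H$ is empty. Each specification gives a view $V(x_1,\dots,x_r)$ whose body has the following parts. A variable of sort $j$ uses the relations of switch $j$.
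\begin{enumerate}
\item The body of the selector, and $\name(x_i,t_i)$ for each $i$, where $(t_1,\dots,t_r)$ is the head of the selector.
\item $\Dom(x)$ for every variable $x$ of $\Phi$.
\item For each clause (\ref{eq:clause}), a fresh root $O$ and $\mathit{Frame}_j(O;x^j_0,\dots,x^j_k)$ for every $j$, with the other variables of the frames fresh. Each occurrence of $\top$ or $\bot$ is replaced by a fresh variable.
\item $\T(x)$ for each variable $x$ that replaces $\top$.
\item For each variable $x$ that replaces $\bot$ in a frame of switch $j$: the test $\F(x)$ if that switch is closed, and a \emph{guard} if it is open. The guard is a fresh copy of $G_1(O),\dots,G_m(O)$, with its own root, in which the variable $X_g$ of $G_j$ is $x$ and $\T(x)$ is weakened to $\Dom(x)$.
\end{enumerate}

Call a Boolean CQAC $R$ over these views \emph{proper} if it is reduced, its relational subgoals have no constants, and each variable occurs in positions of one sort only. Let $\Phi_R$ be the conjunction of the formulas specified by its view subgoals. The free variables of $\Phi_R$ are the variables of $R$.

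\begin{lemma}\label{lem:sat}
Let $R$ be proper.
\begin{enumerate}
\item If $\Phi_R$ is unsatisfiable and $R$ contains $V_H()$, then $R^{exp}\sqsubseteq Q$.
\item If $\Phi_R$ is satisfiable, then $R^{exp}\not\sqsubseteq Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that $R^{exp}$ has a valuation in $D$ and that $Q$ is false on $D$. The context $H$ holds in $D$. Every variable that replaces $\top$ passes $\T$. Every variable that replaces $\bot$ passes $\F$: for an open switch it passes $\Dom$, and if it passed $\T$, its guard and $H$ would match $Q$.

Declare a variable of $\Phi_R$, free or quantified, to be true if its value passes $\T$. The others pass $\F$, by part 2 of the view body. Some clause is false under this assignment. All its premises pass $\T$ and all its conclusions pass $\F$. So its frames extend to a match of $G_1,\dots,G_m$ at their common root, and $Q$ is true on $D$, a contradiction.

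(2) Fix a satisfying assignment, including values for the quantified variables. We turn $R^{exp}$ into a database. Give distinct values to all variables that occur in some $\cen$ or $e_i$, or first in $\name$ or $\val$, so that the ACs of $R$ hold (Lemma~\ref{lem:generic}). No AC of a view mentions these variables. Satisfy the ACs of the selectors and of $H$ in any way.

Set the variables of $\Phi_R$ according to the assignment. Set the variables that replace $\bot$ to false, and set every variable that carries a test $\T$ or $\F$ as that test requires. What remains are the variables $X_a$ of closed switches. Some of them are set below, and the rest are set arbitrarily.

Because of $\cen(O,O)$, a match of $Q$ must send $O$ to the root of a guard or of a clause. We exclude both.

Consider the root of the guard of $x$, for switch $j$. A match of $G_j$ needs an $e_0$-successor of the root that has name $g$ and passes $\T$. The only such successor with name $g$ is $x$, which is false.

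Consider the root of a clause, and choose $j$ such that the $j$th implication is true.

If switch $j$ is open, a match of $G_j$ sends $U$ either to the root or to the variable $U$ of this frame. The first is impossible, because all $e_0$-successors of the root are true. In the second case each $Y_i$ must go to $x^j_i$, so the implication would be false.

If switch $j$ is closed, the $e_i$-successors of the root are $x^j_i$ and the variables $X_a$ of this frame. If some premise $x^j_i$ is false, set all these $X_a$ to false. Then no $e_i$-successor passes $\T$. Otherwise the conclusion $x^j_0$ is true, and we set all these $X_a$ to true. Then no $e_0$-successor passes $\F$.
\end{proof}

\begin{lemma}\label{lem:image}
Let $\theta$ be a valuation of $Q$ in $D$, and let $V$ be the view of a specification. If its selector returns a tuple of names $(a_1,\dots,a_r)$ on $D$, then
\[
(\theta(X_{a_1}),\dots,\theta(X_{a_r}))\in V(D),
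\]
where $X_{a_i}$ is taken from $G_j$ when $x_i$ has sort $j$. If $D$ is the image of $Q$ under $\theta$, then $V(D)$ has no other tuples.
\end{lemma}

\begin{proof}
We map the body of $V$, apart from the selector, to $Q$ and then apply $\theta$. Send $x_i$ to $X_{a_i}$ and the quantified variables of $\Phi$ to $X_g$. In the frames of a clause, send the root and $U$ to $O$, and send each $X_a$ to $X_a$. For a closed switch, send a variable that replaces $\top$ or $\bot$ in position $i$ to $Y_i$. For an open switch, send it to $X_g$, and send each guard to the subgoals of which it is a copy. All subgoals and tests are then satisfied.

The last claim holds because the only $\name$-facts in the image of $Q$ are the facts $\name(\theta(X_a),a)$.
\end{proof}

Given a rewriting, a \emph{frozen copy} of $Q$ is the image of $Q$ under an assignment that satisfies its ACs and gives the variables $X_a$ of all switches distinct values that do not occur in the rewriting. By Lemma~\ref{lem:image}, any member of the rewriting that is true on the views of a frozen copy is proper.

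\section{Two Switches. Unions Need Linear Treewidth}\label{sec:linear}

The \emph{width} of a resolution refutation is the largest number of literals in one of its clauses. We use the following result, which holds for Tseitin formulas on cubic expanders.

\begin{theorem}[\cite{BW01}]\label{thm:bw}
There are unsatisfiable 3-CNF formulas $\varphi_n$ with $O(n)$ variables and clauses such that every resolution refutation of $\varphi_n$ has width $\Omega(n)$.
\end{theorem}

\begin{theorem}\label{thm:linear}
For every profile with $s\ge2$ there are acyclic Boolean SI queries $Q_n$ with this profile and of size $O(n)$, and sets $\V_n$ of acyclic SI views of arity at most three, with the following properties. The query $Q_n$ has an equivalent rewriting with $O(n)$ subgoals, and every union rewriting of $Q_n$ has a member of treewidth $\Omega(n)$.
\end{theorem}

\begin{proof}
Take $(m,k)=(2,1)$, and let $H$ be the padding. The names are the literals of $\varphi_n$, coded as numbers. For each literal $\ell$, with complement $\bar\ell$, introduce variables $\ell^1$ and $\ell^2$ of sorts 1 and 2. Let $\Psi$ contain, for each $\ell$, the clauses
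\begin{equation}\label{eq:link}
\begin{aligned}
&(\ell^1\Rightarrow\bot)\vee(\top\Rightarrow\ell^2),&\qquad&(\top\Rightarrow\ell^1)\vee(\ell^2\Rightarrow\bot),\\
&(\ell^1\Rightarrow\bot)\vee(\bar\ell^2\Rightarrow\bot),&&(\top\Rightarrow\ell^1)\vee(\top\Rightarrow\bar\ell^2).
\end{aligned}
\end{equation}
They say that $\ell^1$ equals $\ell^2$ and differs from $\bar\ell^2$. For each clause $\ell_1\vee\ell_2\vee\ell_3$ of $\varphi_n$, let $\Psi$ also contain
\begin{equation}\label{eq:three}
(\bar\ell_1^{\,1}\Rightarrow\ell_2^1)\vee(\top\Rightarrow\ell_3^2).
\end{equation}
Then $\Psi$ is unsatisfiable.

Make each clause of $\Psi$ a specification with no quantified variables, whose selector is the tuple of the literals that name its variables. The graph of each resulting view is a tree. The query consisting of $V_H()$ and one subgoal for each clause of $\Psi$ is an equivalent rewriting, by Lemmas~\ref{lem:sat}(1) and~\ref{lem:image}.

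Now take any union rewriting, and a member $R$ that is true on the views of a frozen copy of $Q_n$. By Lemma~\ref{lem:image}, there is a map from the variables of $R$ to those of $\Psi$ that sends each clause of $\Phi_R$ to a clause of $\Psi$. By Lemma~\ref{lem:sat}(2), $\Phi_R$ is unsatisfiable.

Let $w$ be the treewidth of $R$, and read $\Phi_R$ as an ordinary CNF. The variables of each clause form a clique in the graph of $R$. Resolving the variables away along an elimination ordering of width $w$ therefore gives a refutation of $\Phi_R$ of width at most $w+1$.

In this refutation, substitute $\ell$ for every variable that is mapped to $\ell^1$ or $\ell^2$. The clauses (\ref{eq:link}) become tautologies and the clauses (\ref{eq:three}) become clauses of $\varphi_n$. We claim that each substituted clause is a tautology or has a subclause derivable from $\varphi_n$ in width $w+1$.

Consider a step whose premises become $C\vee\ell$ and $C'\vee\bar\ell$, and suppose that $C\vee C'$ is not a tautology. If $C\vee\ell$ is a tautology, then $\bar\ell\in C$, so the second premise is a subclause of $C\vee C'$ and the claim is inherited from it. The case of the other premise is symmetric. Otherwise both premises have derivable subclauses, and either one of these or their resolvent is a subclause of $C\vee C'$. This proves the claim.

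So $\varphi_n$ has a refutation of width at most $w+1$, and $w=\Omega(n)$ by Theorem~\ref{thm:bw}.
\end{proof}

\section{Doubly and Triply Exponential Lower Bounds}\label{sec:exp}

A union may use a different member for each canonical database of the query. A single CQAC has to be true on the views of all of them, so it maps to their product. We arrange for this product to contain a path of doubly exponential length.

\subsection{A long path in a product}

Let $n\ge1$ and $I=\{0,\dots,2^n-1\}$. Write $i\in I$ in binary as $i_1\dots i_n$, most significant digit first. We define one partial deterministic automaton for each $i\in I$.

The automata share a set $S$ of $O(n)$ states $(j,\kappa,\beta)$. Here $j\in\{0,\dots,n\}$ is the \emph{phase}, $\kappa\in\{<,=,>\}$, and $\beta\in\{0,1\}$. In phase $0$ we require $\kappa$ to be $=$. The letters are $\#$ and the pairs $(j,b)$ with $1\le j\le n$ and $b\in\{0,1\}$.

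On $(j,b)$, automaton $i$ moves from $(j-1,\kappa,\beta)$ to $(j,\kappa',\beta)$. If $\kappa$ is $=$, then $\kappa'$ is the result of comparing $b$ with $i_j$. Otherwise $\kappa'=\kappa$. On $\#$, the only moves are
\[
(n,<,\beta)\mapsto(0,=,\beta),\qquad(n,=,0)\mapsto(0,=,1),\qquad(n,>,1)\mapsto(0,=,0).
\]
Let $\Gamma$ be the digraph on $S^I$ with an edge $u\to v$ when some letter takes every automaton $i$ from $u(i)$ to $v(i)$. Let $\alpha$ and $\omega$ be the constant vectors with values $(0,=,0)$ and $(0,=,1)$.

\begin{lemma}\label{lem:counter}
The digraph $\Gamma$ has no directed cycle. It has a path from $\alpha$ to $\omega$, and every such path has length $L=(n+1)(2^{2^n}-1)\ge2^{2^n}$.
\end{lemma}

\begin{proof}
A vertex with all coordinates in phase 0 represents the number $\sum_i\beta_i2^i$. A walk of $n+1$ edges from it reads the digits of some $p\in I$ and then $\#$. Before the last step, the component $\kappa$ of automaton $i$ compares $p$ with $i$. The last step is therefore possible exactly when $\beta_p=0$ and $\beta_i=1$ for all $i<p$, and it adds one to the number. A cycle would pass through a vertex in phase 0, so there is none. The other claims follow as well.
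\end{proof}

Fix a finite set of \emph{tags}. A \emph{rule} is a propositional formula in atoms $\tau(u,v)$, where $\tau$ is a tag and each of $u,v$ is a vertex variable, $\alpha$ or $\omega$. It may carry one side condition $u\to v$ on its vertex variables. An \emph{instance} of the rule replaces these variables by vertices of $\Gamma$ that satisfy the side condition. A rule is \emph{expressible} if, with its atoms read as variables of sort 1, it is equivalent to some $\exists\bar y\,\Phi$ where $\Phi$ is a conjunction of $(m,k)$-clauses.

\begin{lemma}\label{lem:product}
Fix finitely many expressible rules whose instances are jointly unsatisfiable. The construction of Section~\ref{sec:encode} yields a query and views of total size $O(n^3)$, in which each view other than $V_H$ specifies the formula of a rule, such that:
\begin{enumerate}
\item the query has an equivalent rewriting;
\item every equivalent rewriting $R$ is proper, and $\Phi_R$ is unsatisfiable;
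\item for every such $R$ there is a map $\pi$ from its variables to atoms $\tau(u,v)$, with $u,v\in S^I$, that sends each view subgoal other than $V_H()$ to an instance of its rule.
\end{enumerate}
\end{lemma}

\begin{proof}
Code tags, states and letters as numbers. There is a name $a$ for each triple $(\tau,q,q')$ of a tag and two states. For a letter $\xi=(j,b)$ put $j(\xi)=j$, and put $j(\#)=1$. The moves of automaton $i$ on $\xi$ depend only on the digit $i_{j(\xi)}$. The context consists of the padding and the following subgoals:
\begin{itemize}
\item $\mathit{code}(a,\tau,q,q')$ for each name $a$ and its triple;
\item $\mathit{step}(\xi,b,q,q')$ whenever the automata with $i_{j(\xi)}=b$ move from $q$ to $q'$ on $\xi$;
\item $\mathit{bit}(j,0,W_j,0)$ and $\mathit{bit}(j,1,0,W_j)$ for $j=1,\dots,n$, where $W_j$ is a variable.
\end{itemize}
Define
\[
\mathit{Step}_\xi(u,v)=\mathit{bit}(j(\xi),B,Z,Z'),\ Z\le0,\ Z'\ge0,\ \mathit{step}(\xi,B,u,v).
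\]
There is one specification for each rule and each letter $\xi$. Its selector has a head variable $t$ and a subgoal $\mathit{code}(t,\tau,u,v)$ for each atom $\tau(u,v)$ of the rule. Here $\alpha$ and $\omega$ are read as the corresponding states. If the rule has a side condition $u\to v$, the selector also contains $\mathit{Step}_\xi(u,v)$. There are $O(n)$ views, and each of them, like the query, has size $O(n^2)$.

Let $R_0$ have the atoms $\tau(u,v)$ as variables. Its body is $V_H()$ and one subgoal for each instance of a rule, using a letter that witnesses the side condition. By Lemma~\ref{lem:sat}(1), $R_0^{exp}\sqsubseteq Q$.

Conversely, let $\theta$ be a valuation of $Q$ in $D$. Define $i\in I$ by letting $i_j=0$ exactly when $\theta(W_j)\le0$. On $D$, the relation $\mathit{Step}_\xi$ then includes all moves of automaton $i$ on $\xi$. Send $\tau(u,v)$ to $\theta(X_a)$, where $a$ is the name of $(\tau,u(i),v(i))$. By Lemma~\ref{lem:image}, this is a valuation of $R_0$ in $\V(D)$. This proves (1).

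Now let $R$ be any equivalent rewriting. For $i\in I$, let $D_i$ be a frozen copy of $Q$ with $W_j=-1$ if $i_j=0$ and $W_j=1$ otherwise. On $D_i$, the relation $\mathit{Step}_\xi$ consists of exactly the moves of automaton $i$ on $\xi$. Since $R$ is true on $\V(D_i)$, it is proper, and (2) follows from Lemma~\ref{lem:sat}(2).

Fix a valuation of $R$ in each $\V(D_i)$. By Lemma~\ref{lem:image}, it assigns to each variable $x$ a triple $(\tau,q_i,q'_i)$, so that the selector of every subgoal holds in $D_i$. The tag $\tau$ is determined by any position in which $x$ occurs, and so does not depend on $i$. Put $\pi(x)=\tau((q_i)_{i\in I},(q'_i)_{i\in I})$. Each subgoal uses the same letter for all $i$, so its side condition is an edge of $\Gamma$. This proves (3).
\end{proof}

\subsection{Two switches. Doubly exponential treewidth}

\begin{theorem}\label{thm:double}
For every profile with $s\ge2$ there are acyclic Boolean SI queries with this profile and SI views of arity at most five, of total size $O(n^3)$, such that an equivalent rewriting exists and every equivalent rewriting has treewidth at least $2^{2^n}$.
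\end{theorem}

\begin{proof}
Take $(m,k)=(2,1)$. Clauses of the form (\ref{eq:link}) define copies and negations of variables in either sort, and (\ref{eq:three}) then defines any clause with three literals. So every rule is expressible. Apply Lemma~\ref{lem:product} to the following form of the pigeonhole principle:
\begin{align}
&\mathit{lt}(u,u')&&\text{for }u\to u',\label{r1}\\
&\mathit{lt}(u,u')\Rightarrow\mathit{lt}(u,u'')&&\text{for }u'\to u'',\label{r2}\\
&p(u,\alpha)\qquad\text{and}\qquad\neg p(u,\omega),\label{r3}\\
&\neg\bigl[\mathit{lt}(u,u')\wedge p(u,v)\wedge\neg p(u,v')\wedge p(u',v)\wedge\neg p(u',v')\bigr]&&\text{for }v\to v'.\label{r4}
\end{align}
To see that the instances are unsatisfiable, fix a path from $\alpha$ to $\omega$. For each of its $L+1$ vertices $u$, rule (\ref{r3}) makes $p(u,\cdot)$ change from true to false on one of its $L$ edges. Two vertices use the same edge. By (\ref{r1}) and (\ref{r2}) they are related by $\mathit{lt}$, which contradicts (\ref{r4}).

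Suppose that an equivalent rewriting $R$, with map $\pi$, has treewidth less than $L$. In its graph, contract every edge whose ends are mapped to atoms $p(u,\cdot)$ with the same $u$. The contracted graph also has treewidth less than $L$, so it has a proper coloring with the colors $1,\dots,L$. Each variable $x$ inherits a color $\chi(x)$. Define an assignment as follows.
\begin{itemize}
\item If $\pi(x)=\mathit{lt}(u,u')$, then $x$ is true exactly when $\Gamma$ has a nonempty path from $u$ to $u'$.
\item If $\pi(x)=p(u,v)$, then $x$ is true exactly when $\delta(v)<\chi(x)$. Here $\delta(v)$ is the distance from $\alpha$ to $v$, possibly infinite.
\end{itemize}
This satisfies the subgoals for (\ref{r1}) and (\ref{r2}). It satisfies those for (\ref{r3}) because $\delta(\alpha)=0$ and $\delta(\omega)=L$.

Suppose that a subgoal for (\ref{r4}) is violated. Then $u\ne u'$, since $\Gamma$ has no cycle. The two variables mapped to $p(u,\cdot)$ have a common color $c$, and the two mapped to $p(u',\cdot)$ have a common color $c'$. They lie in distinct adjacent vertices of the contracted graph, so $c\ne c'$. But the violation gives $\delta(v)<c\le\delta(v')\le\delta(v)+1$, and the same inequalities for $c'$. Hence $c=c'$, which is impossible.

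So $\Phi_R$ is satisfiable, contrary to Lemma~\ref{lem:product}(2).
\end{proof}

\subsection{One switch. Triply exponential size}

\begin{theorem}\label{thm:triple}
Consider any profile with $s=1$, other than the one with exactly one closed LSI and one closed RSI. There are acyclic Boolean SI queries with this profile and SI views of arity at most three, of total size $O(n^3)$, such that an equivalent rewriting exists and every acyclic equivalent rewriting has at least $2^{2^{2^n}}$ subgoals.
\end{theorem}

\begin{proof}
The profile has an open SI, or else two closed SIs in one direction and one in the other. So we can take $(m,k)=(1,2)$. Write $\tau(v)$ for $\tau(v,\alpha)$, and use the rules
\begin{gather*}
C(\alpha),\qquad\neg C(\omega),\qquad A(v)\wedge B(v)\Rightarrow C(v),\\
C(u)\Rightarrow A(v)\quad\text{and}\quad C(u)\Rightarrow B(v)\qquad\text{for }u\to v.
\end{gather*}
Each of these five rules can be written as a $(1,2)$-clause. Their instances are unsatisfiable by Lemma~\ref{lem:counter}. Apply Lemma~\ref{lem:product}, and let $R$ be an acyclic equivalent rewriting with map $\pi$. Say that a variable $x$ \emph{lies at} $v$ if $\pi(x)$ is $A(v)$, $B(v)$ or $C(v)$.

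The formula $\Phi_R$ is an unsatisfiable Horn formula, so forward chaining derives a variable $z$ with $\pi(z)=C(\omega)$. For each derived variable, fix the subgoal that first derives it, and draw arcs from the variable to the premises of that subgoal. The resulting digraph has no cycle, and its sinks are derived by the rule $C(\alpha)$.

A maximal path from $z$ traces, in reverse, a path of $\Gamma$ from $\alpha$ to $\omega$. It therefore meets exactly $L$ variables with two outgoing arcs, and so there are $2^L$ maximal paths from $z$. We show that they end in different sinks. This suffices, because each sink has a unary subgoal of its own.

If two of the paths end in the same sink, consider the variable at which they first part. It lies at some $v$, and its two premises $x_A,x_B$, which also lie at $v$, have a common descendant. Let $W$ be the set of proper descendants of $x_A$ or $x_B$. No member of $W$ lies at $v$, because $\Gamma$ has no cycle.

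The graph of $R$ thus has a path from $x_A$ to $x_B$ whose interior is nonempty and is contained in $W$. A shortest such path, together with the edge $x_Ax_B$, is a chordless cycle. Since $R$ is acyclic, this cycle is a triangle and lies within one subgoal. But the three variables of a ternary subgoal lie at the same vertex of $\Gamma$. This is a contradiction.
\end{proof}

\section{Cases Where an Acyclic Rewriting Exists}\label{sec:positive}

In this section $Q$ is an acyclic SI query, $\V$ is any set of CQAC views, and $R$ is a contained rewriting. We construct a contained rewriting $R'$ of the required shape with $R\sqsubseteq R'$. If $R$ is an equivalent rewriting, then so is $R'$. A union is treated member by member.

\subsection{Blocks and unfoldings}

Let $K$ be the set of constants of $Q$, $\V$ and $R$. We first add to $R$ every AC $X\le c$ that is implied by the ACs of $R^{exp}$, where $X$ is a variable of $R$ and $c\in K$. Let $P=R^{exp}$. Each subgoal of $R$ gives a \emph{block} of $P$, which is the expansion of a view subgoal or a single AC. The \emph{terms of a block} are its variables and all of $K$. The variables of $R$ and the constants in $K$ are called \emph{shared} terms.

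Within each block, substitute away every hidden variable that the ACs of the block force to equal another term, and delete ACs that have become trivial. After this, \emph{the order graph of $P$ has no cycle}. Indeed, a simple cycle has at most one shared term, because $R$ is reduced. Its other vertices form a path of hidden variables, so the whole cycle lies in one block, and the substitution has removed it.

Let $T$ be a finite tree whose nodes are labeled by subgoals of $R$. The \emph{unfolding} of $R$ along $T$ has at each node a copy of its label with fresh variables. For adjacent nodes, we identify the two copies of every variable that is common to their labels. Then $T$ is a join tree of the unfolding, with the ACs included.

Sending copies to originals maps the unfolding to $R$. So the unfolding contains $R$, provided that its head is mapped to the head of $R$. With the same substitutions in the blocks, the order graph of its expansion maps arc by arc to that of $P$. Hence it has no cycle, and the unfolding is reduced. These two observations remain true if all copies of a head variable are identified.

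\subsection{Switch number zero}

\begin{theorem}\label{thm:zero}
If $Q$ has $s=0$, then every contained rewriting is contained in a fully acyclic contained rewriting that has no more view subgoals than $Q$ has relational subgoals.
\end{theorem}

\begin{proof}
By symmetry, assume that the ACs of $Q$ are closed LSIs. Evaluate $Q$ on the image of $P$ under a generic solution of its ACs. All terms have distinct values there. We obtain a homomorphism $\mu$ from the relational subgoals of $Q$ to those of $P$ that preserves the head. For each AC $X\le c$ of $Q$, the order graph has a path from $\mu(X)$ to $c$.

Take a join tree of $Q$. Label each subgoal $A$ by a view subgoal of $R$ whose block contains $\mu(A)$, and contract the edges whose ends have the same label. To each node attach, as leaves, the closed LSIs of $R$ on the variables of its label. Let $R'$ be the unfolding along this tree.

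The subgoals of $Q$ that contain a variable $X$ are connected in the join tree. If $\mu(X)$ is hidden, they all have the same label and have become one node. If $\mu(X)$ is a variable of $R$, it occurs in all their labels, and these copies have been identified. So $\mu$ lifts to a homomorphism $\mu'$ into the expansion of $R'$. Let the head of $R'$ be the image of the head of $Q$ under $\mu'$.

For an AC $X\le c$ of $Q$, follow a path from $\mu(X)$ to $c$ as far as its first shared term $y$. This part of the path lies in one block. Either $y$ is a constant that is at most $c$, or $y\le c$ is one of the attached leaves. So the expansion of $R'$ implies $\mu'(X)\le c$, and $R'$ is a contained rewriting.
\end{proof}

\subsection{Switch number one}

\begin{theorem}\label{thm:one}
If $Q$ has $s=1$, then every contained rewriting $R$ is contained in a contained rewriting that is fully acyclic when its head variables are treated as constants. The size of this rewriting is at most exponential in a polynomial of the sizes of $Q$, $\V$ and $R$.

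In particular, if $Q$ is Boolean and has an equivalent rewriting, then it has a fully acyclic one of size $2^{2^{2^{O(N\log N)}}}$, where $N$ is the total size of $Q$ and $\V$.
\end{theorem}

\begin{proof}
By symmetry, assume that the ACs of $Q$ are closed LSIs and one further SI $\sigma(Z)$, with constant $c$. Let $q$ be the number of relational subgoals of $Q$, and let $t$ be the number of terms of $P$, including $K$. Put $h=t+q$ and $k=(t+1)h$.

\medskip
\textbf{Construction of $R'$.} Build a tree with an arbitrary label at the root. Each node of depth at most $k$ has one child for every subgoal of $R$. Each node of depth $k+1$ has one child for every view subgoal of $R$, which ensures that every variable occurs in a view subgoal. Let $R'$ be the unfolding along this tree, with all copies of each head variable identified and with the head of $R$. From now on we count the head variables among the terms of every block. The size and shape of $R'$ are as claimed, and $R\sqsubseteq R'$.

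Consider a valuation of the expansion of $R'$ in a database $D$, with answer $\bar a$. We must show that $\bar a\in Q(D)$.

\medskip
\textbf{Local valuations.} Each node of the tree gives a valuation in $D$ of the block of its label. For $1\le d\le k+1$, let $F_d$ be the set of these valuations at nodes of depth at most $d$. The set $F_1$ has a valuation of every block. Moreover:
\begin{quote}
$(*)$ For $d\le k$, every $\rho\in F_d$ and every block, $F_{d+1}$ has a valuation of that block which agrees with $\rho$ on their common terms.
\end{quote}
If the block is that of $\rho$, take $\rho$ itself. Otherwise take the valuation at the appropriate child.

Let $M_d$ be the set of terms to which no member of $F_d$ gives a value satisfying $\sigma$. These sets decrease as $d$ grows. Among the $t+2$ sets $M_1,M_{1+h},\dots,M_{k+1}$, two consecutive ones are therefore equal. Fix $d$ with $M_d=M_{d+h}$.

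Let $\gamma$ consist of the ACs of $P$ and the ACs $\neg\sigma(x)$ for $x\in M_d$. For each arc or disequation of $\gamma$ there is a block that contains both its terms and whose valuations in $F_{d+h}$ all satisfy it. A simple path has fewer than $t$ arcs. Applying $(*)$ once for each arc gives:
\begin{quote}
$(\dagger)$ Let $\rho\in F_{d+q}$ be defined on $x$, and let $c'\in K$. If the order graph of $\gamma$ has a path from $x$ to $c'$, then $\rho(x)\le c'$. If it has a path from $c'$ to $x$, then $\rho(x)\ge c'$.
\end{quote}

\textbf{The set $\gamma$ is satisfiable.} The order graph of $P$ has no cycle, and every added arc has $c$ as an endpoint. So all components of $\gamma$ are singletons, except possibly the component $E$ of $c$. By $(\dagger)$, every member of $F_{d+q}$ gives the value $c$ to all its terms in $E$. A strict arc or a disequation within $E$ would thus be both satisfied and violated by a member of $F_1$. By Lemma~\ref{lem:generic}, $\gamma$ has a generic solution $\eta$.

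\medskip
\textbf{Transferring a match to $D$.} Since $P\sqsubseteq Q$, there is a valuation $\theta$ of $Q$ in the database $\eta(P)$ whose answer is the image of the head of $P$. For each relational subgoal $A$ of $Q$, choose a subgoal $\hat A$ of $P$ with $\eta(\hat A)=\theta(A)$, and a block that contains $\hat A$. Root a join tree of $Q$ at a subgoal $A_0$ that contains $Z$. Let $z$ be the term of $\hat A_0$ in a position of $Z$.

The value $\eta(z)=\theta(Z)$ satisfies $\sigma$, so $z\notin M_d$. Hence some member of $F_d$ gives $z$ a value satisfying $\sigma$. By $(*)$, so does some valuation $\rho_{A_0}\in F_{d+1}$ of the block of $\hat A_0$. Going down the join tree, use $(*)$ to choose for each $A$ a valuation $\rho_A$ of the block of $\hat A$ that agrees with the parent's valuation on their common terms. All these valuations belong to $F_{d+q}$.

We claim that the facts $\rho_A(\hat A)$ of $D$ form a match of $Q$. Take two occurrences of a variable in the same subgoal or in adjacent subgoals. The corresponding terms of $P$ have the same value under $\eta$. So they are the same term or are both in $E$, and in either case they receive the same value in $D$. By the connectedness condition of the join tree, each variable of $Q$ receives a single value.

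Constants and head variables of $R$ are terms of every block. The same argument therefore shows that the constants of $Q$ are preserved and that the answer is $\bar a$.

If $X\le c'$ is a closed LSI of $Q$ and $x$ is a term corresponding to $X$, then $\eta(x)\le c'$. Since $\eta$ is generic, there is a path from $x$ to $c'$, and $(\dagger)$ shows that the LSI holds in the new match. Finally, $\sigma(Z)$ holds by the choice of $\rho_{A_0}$. Hence $\bar a\in Q(D)$.

The last statement of the theorem follows by starting from the rewriting of Proposition~\ref{prop:size}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 follows from Theorems~\ref{thm:zero} and~\ref{thm:head}. Part 2 follows from Theorems~\ref{thm:zero}, \ref{thm:one} and~\ref{thm:linear}, since an acyclic query over views of arity at most three has treewidth at most two.
\end{proof}

\section{Conclusions}

For queries with SIs, the switch number determines whether the theorem of \cite{GKSS23} extends to a given profile. For Boolean queries with closed SIs, the boundary is exactly the class studied in \cite{AD25}: at most one comparison may point against the others. Within that class the acyclic rewriting can be triply exponentially large. Just outside it, the treewidth can be doubly exponential, like the general bound on the size of a rewriting.

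Three questions remain. For exactly one closed LSI and one closed RSI, we have not determined the size of the smallest acyclic rewriting. Our open switch uses a constant that occurs in an open SI of the query and in a closed SI of a view, and we have not classified the profiles under the conditions of \cite{AD25} that forbid this. Finally, the classification could be extended to queries with ACs between two variables.

\appendix

\section{Proof of Proposition~\ref{prop:size}}\label{app:size}

\begin{proof}
Let $K$ be the set of constants of $Q$ and $\V$, and call any other constant of the rewriting \emph{extra}. We first remove the extra constants.

The set $K$ cuts $\mathbb{Q}$ into open intervals. Call a database \emph{low} if, in each of these intervals, its values lie below all extra constants. On the views of a low database, a subgoal with an extra constant is always true, always false, or equivalent to a comparison with the next larger element of $K$. A member with an extra constant in its head returns nothing there, since it is a contained rewriting. Simplify the rewriting accordingly and discard the members that have become unsatisfiable.

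The result uses only constants from $K$ and agrees with $Q$ on low databases. Every database is mapped to a low one by an automorphism of $(\mathbb{Q},<)$ that fixes $K$. So the result agrees with $Q$ on all databases.

Choose one solution of the ACs of $Q$ for each order type of its variables over $K$. Let $D_1,\dots,D_e$ be the corresponding images of $Q$, with answers $\bar a_1,\dots,\bar a_e$. Here $e=2^{O(N\log N)}$, and each $D_j$ has at most $N$ values. A union of CQACs with constants in $K$ contains $Q$ if it returns $\bar a_j$ on $D_j$ for every $j$. This follows from monotonicity and invariance under the automorphisms above.

For an equivalent rewriting $R$, choose for each $j$ a valuation $\nu_j$ of $R$ in $\V(D_j)$ with answer $\bar a_j$. Identify two variables when every $\nu_j$ gives them equal values. The resulting query is contained in $R$ and still returns each $\bar a_j$, so it is an equivalent rewriting. It has at most $N^e$ variables, and the views have arity at most $N$. After duplicate subgoals are removed, its size is $2^{2^{O(N\log N)}}$.

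For a union rewriting, choose for each $j$ a member and a valuation $\nu_j$ of that member in $\V(D_j)$ with answer $\bar a_j$. Identify the variables that have equal values under $\nu_j$, and replace those with a value in $K$ by that constant. The $e$ resulting queries form a union rewriting, and none has more variables than $Q$.

In both cases, reducing the result does not increase its size or its number of variables.
\end{proof}

\end{document}
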